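# Sensitivity indices of monotone models from a single sample: a dichotomy and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic model with bounded output is monotone, in known directions, in each of its $p$ independent inputs. It is observed through one i.i.d. input/output sample of size $n$. No smoothness is assumed and the input laws are unknown. We study the indices $\mathbb E[\Psi(P_{Y|X})]$, where $X$ is a group of $d<p$ inputs.

When $\Psi$ is Lipschitz for the Wasserstein distance and not affine, we prove a dichotomy. If $d=p-1$ (total indices) and $\Psi$ is modular for the stochastic order, a statistic with no tuning parameter has mean error at most $\mathrm{Lip}(\Psi)/\sqrt n$ in every dimension. In all other cases, the minimax rate is slower than $\sqrt n$ once $d\ge3$, and for large $d$ a fixed accuracy requires more than $2^{\sqrt d/2}$ observations. The usual total Sobol' index is of the second kind. In contrast, for continuous laws, the total Sobol' index of a failure event is a Mann–Whitney parameter and the total Cramér–von Mises index is Spearman's correlation. We also find the exact minimax rate, for every $d<p$, of the indices that are polynomial in the conditional distribution function.

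**Contents**

1. Introduction
2. Setting
3. Dimension-free estimation
4. Minimax rates
5. Partition selection

Appendix A. Proof of the results

## 1 Introduction

Simulators in engineering and the physical sciences often have tens or hundreds of uncertain inputs. Global sensitivity analysis treats these inputs as random and asks which of them matter [26]. Let $Y=g(V_1,\dots,V_p)$ with independent inputs, and let $X$ be a group of $d$ of them. The Sobol' index [27] of $X$ is

$$S^X=\frac{\mathbb E[\mathbb E[Y|X]^2]-\mathbb E[Y]^2}{\mathrm{Var}(Y)}.$$

Taking for $X$ the vector $V_{-i}$ of all inputs but one gives the total index $1-S^{V_{-i}}$, which is used to decide whether $V_i$ may be frozen.

Other indices look beyond the variance. They include the Cramér–von Mises [14], quantile-oriented [12], Wasserstein [4, 32], kernel [7] and higher-moment [23] indices. They share a common form (see [5]), in which the hard quantity to estimate is

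$$\theta=\mathbb E[\Psi(P_{Y|X})] \tag{1}$$

for some functional $\Psi$ of the conditional law of the output.

Two families of estimators come with guarantees. The first relies on Pick-Freeze designs [18]. It reaches the rate $\sqrt n$ under moment conditions alone. However, it needs new runs at prescribed points, and the standard design for all total Sobol' indices has size $(p+1)n$.

The second family uses a single i.i.d. sample. Ranks give the rate $\sqrt n$ for $d=1$ [13] and nearest neighbors for $d\le3$ [10]. Da Veiga, Gamboa, Klein, Lagnoux and Prieur [8] reach every $d$ with high-order kernels, under Hölder regularity larger than $d/2$. Dette and Han [9] obtain efficient estimators whenever the regression function can be learned faster than $n^{-1/4}$. For quadratic functionals in noisy regression, Hölder regularity $d/4$ is necessary [25]. A total index has $d=p-1$, so these conditions are most demanding for the indices that are most needed. Hölder conditions also exclude the indicator of a failure event.

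The work [8] thus leaves a question open. Which indices can a single sample estimate at rate $\sqrt n$ under an assumption that does not become stronger with the dimension? Monotonicity is the natural assumption to try. It is often known from the physics [6], and it allows jumps. The Bréguet formula, one of the examples in [8], is monotone in each input.

We answer this question for bounded monotone models with independent inputs of unknown laws.

- **A dichotomy (Theorem 3.1).** Among Lipschitz, non-affine functionals, the curse of dimensionality disappears in exactly one situation: the index is a total index and $\Psi$ is *modular*, that is, $\Psi(\mu\vee\nu)+\Psi(\mu\wedge\nu)=\Psi(\mu)+\Psi(\nu)$ for the stochastic order. One sample then gives all $p$ total indices with error $O(\sqrt{\log p/n})$.

- **Closed formulas (Corollaries 3.3 and 3.4).** For continuous laws, and under the natural moment conditions, four standard total indices are correlation coefficients between $V_i$ and the output. The total Sobol' indices of a rare failure event can be estimated from $O(\log p)$ observed failures, at any fixed accuracy.

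- **Exact rates (Theorem 4.1).** If $\Psi$ is polynomial in the distribution function, the minimax risk is of order
$$n^{-\min(1/2,\,\gamma(k,d))},\qquad \gamma(k,d)=\frac{kd+1}{d\,((k-1)d+2)}, \tag{2}$$
with no logarithmic factor. For $d\le p-2$, the integer $k$ is the degree of $\Psi$. For $d=p-1$, it drops to the number of distinct thresholds that appear together in a monomial.

The positive results rest on a simple fact: if $g$ is nondecreasing in $V_i$, the rank of $V_i$ is a conditional rank of $Y$ given $V_{-i}$. This fact is familiar from nonseparable econometric models [21], where that input is unobserved. The formula for events is a continuous analogue of the equality between influences and first Fourier coefficients of monotone Boolean functions [22]. It is also related to the identification of probabilities of causation under monotonicity [29]. Integral representations of modular functionals are known on other lattices [30], and failure samples have been used for variance-based indices in [11]. The formulas of Corollary 3.3 are elementary, but we have not found them in the literature.

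For the rates, the closest works concern the integration [24], approximation [19] and estimation [16] of monotone functions. We borrow their use of antichains of cubes. For $d\ge2$, the optimal squared error in isotonic regression is $n^{-1/d}$ up to logarithms [16]. This is also the remainder of a one-step estimator, and (2) is polynomially faster for $d\ge3$. Our exponential lower bound uses Talagrand's random monotone sets [28], a standard tool in property testing [2].

Section 2 describes the framework. Section 3 states the dichotomy and its consequences, and Section 4 gives the exact rates. Section 5 presents the estimator that attains them. The proofs are gathered in Appendix A.

## 2 Setting

### 2.1 Model and purpose

Fix $1\le d\le p-1$. Write $X=(V_1,\dots,V_d)$ and $W=(V_{d+1},\dots,V_p)$, so that $Y=g(X,W)$. Then $P_{Y|X=x}$ is the law of $g(x,W)$. We observe $n$ independent copies $(X_j,W_j,Y_j)$ of $(X,W,Y)$, without noise. Given a bounded Borel functional $\Psi$, we want to estimate (1).

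### 2.2 Notation and assumptions

- **(A1)** The inputs are independent real random variables. Their laws are arbitrary and unknown.
- **(A2)** The function $g$ is Borel with values in $[0,1]$.
- **(A3)** The function $g$ is nondecreasing in each variable.

An input known to act in the decreasing direction is replaced by its opposite. The minimax risk is

$$\mathcal R_n=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta|.$$

The infimum is over all estimators, possibly randomized. The supremum is over all models and input laws satisfying (A1)–(A3).

For a law $\mu$ on $[0,1]$, let $F_\mu^{-1}$ be its quantile function and let $\bar F_\mu(t)=\mu((t,1])$. The laws $\mu\vee\nu$ and $\mu\wedge\nu$ have quantile functions $\max(F^{-1}_\mu,F^{-1}_\nu)$ and $\min(F^{-1}_\mu,F^{-1}_\nu)$.

**(D1)** $\Psi$ is *1-Lipschitz* if $|\Psi(\mu)-\Psi(\nu)|\le\mathcal W_1(\mu,\nu)$, where
$$\mathcal W_1(\mu,\nu)=\int_0^1|F_\mu^{-1}-F_\nu^{-1}|=\int_0^1|\bar F_\mu-\bar F_\nu|.$$

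**(D2)** $\Psi$ is *modular* if $\Psi(\mu\vee\nu)+\Psi(\mu\wedge\nu)=\Psi(\mu)+\Psi(\nu)$ for all $\mu,\nu$. It is *affine* if $\Psi(\mu)=\int\Psi(\delta_y)\,\mu(dy)$ for all $\mu$. An affine $\Psi$ gives $\theta=\Psi(P_Y)$, which measures no sensitivity.

**(D3)** $\Psi$ is *polynomial* if
$$\Psi(\mu)=c_0+\sum_{e\in\mathcal E}\int_{0\le t_1<\dots<t_j<1}\bar F_\mu(t_1)^{e_1}\cdots\bar F_\mu(t_j)^{e_j}\,\pi_e(dt). \tag{3}$$
Here $\mathcal E$ is a finite nonempty set of tuples $e=(e_1,\dots,e_j)$ of positive integers, of varying length $j\ge1$. Each $\pi_e$ is a nonzero finite signed measure. The *degree* of $\Psi$ is the largest sum $e_1+\dots+e_j$. Its *width* is the largest length $j$.

Our estimators use the inputs only through their ranks, with ties broken at random. Let $F_i$ be the distribution function of $V_i$. Set $U_i=F_i(V_i-)+\varepsilon_i(F_i(V_i)-F_i(V_i-))$, where the $\varepsilon_i$ are independent uniform variables. Then $U_i$ is uniform, $V_i=F_i^{-1}(U_i)$ almost surely, and the observed ranks are those of the $U_i$. Composing $g$ with the $F_i^{-1}$ preserves monotonicity and $\theta$. We may therefore prove the upper bounds for inputs that are uniform on $[0,1]$.

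The letters $c$ and $C$ denote positive constants that may vary from line to line. They may depend on $\Psi$, $d$ and $k$, but not on $n$, $p$, $g$ or the input laws.

## 3 Dimension-free estimation

When $d=p-1$, the variable $W$ is a single input. Sort the sample by increasing $W$, and let $Y_{[1]},\dots,Y_{[n]}$ be the outputs in that order. With $G(u,y)=\Psi(u\delta_0+(1-u)\delta_y)$, define

$$T_n=\Psi(\delta_0)+\sum_{j=1}^n\Big(G\big(\tfrac{j-1}n,Y_{[j]}\big)-G\big(\tfrac jn,Y_{[j]}\big)\Big). \tag{4}$$

This statistic does not use $X$.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold, and let $\Psi$ be 1-Lipschitz.*

**I.** *Assume that $d=p-1$ and that $\Psi$ is modular. Then there is a bounded Borel function $\ell$, 1-Lipschitz in its second argument, such that*
$$\Psi(\mu)=\int_0^1\ell(u,F_\mu^{-1}(u))\,du\quad\text{for all }\mu. \tag{5}$$
*Moreover, for all $n$, all $p$ and all $\epsilon>0$,*
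$$\mathbb E|T_n-\theta|\le\frac1{\sqrt n},\qquad \mathbb P(|T_n-\theta|>3\epsilon)\le5e^{-2n\epsilon^2}. \tag{6}$$

**II.** *Assume either that $d=p-1$ and $\Psi$ is not modular, or that $d\le p-2$ and $\Psi$ is not affine. The following bounds hold even if the inputs are known to be uniform.*

**II.1.** *If $d\ge3$, then $\mathcal R_n\ge c\,n^{-\frac{2d+1}{d(d+2)}}$. In particular, $\sqrt n\,\mathcal R_n\to\infty$.*

**II.2.** *There are $c_\Psi>0$ and $d_\Psi$, depending only on $\Psi$, such that $\mathcal R_n\ge c_\Psi$ whenever $d\ge d_\Psi$ and $n\le2^{\sqrt d/2}$.*

The proof is given in Appendix A.1.

**Remark 3.2.**

1. Apply Part I to each input in turn. With probability at least $1-\alpha$, all $p$ errors are at most $3\sqrt{\log(5p/\alpha)/(2n)}$.

2. Of (A1) and (A3), Part I uses only that $W$ is independent of $X$ and that $g$ is nondecreasing in $W$. The other inputs may be dependent, functional or unrecorded.

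3. The direction of monotonicity in $W$ must not depend on $X$. Otherwise the bounds of Part II hold even for the total Sobol' index of an event (see the end of Appendix A.3).

4. Some indices have the form $\Psi=\zeta(\cdot,P_Y)$. Suppose that $\zeta$ is 1-Lipschitz in each argument and modular in the first. Replacing $P_Y$ by the empirical law of $n$ further outputs adds at most $1/(2\sqrt n)$ to the mean error.

5. The squared mean is 2-Lipschitz and is not modular. Indeed, $\mu=\delta_{1/2}$ and $\nu=(\delta_0+\delta_1)/2$ have mean $1/2$, while $\mu\wedge\nu$ and $\mu\vee\nu$ have means $1/4$ and $3/4$. So the usual total Sobol' index falls under Part II.

For the standard modular indices, (5) becomes explicit and boundedness is not needed. Let $S_t^X$ be the Sobol' index of $\mathbb 1_{Y>t}$. The Cramér–von Mises, quantile-oriented and Wasserstein indices are

$$S^X_{\rm CvM}=\frac{\int\mathrm{Var}(\mathbb P(Y\le t|X))\,dF_Y(t)}{\int\mathrm{Var}(\mathbb 1_{Y\le t})\,dF_Y(t)},\quad S^X_{{\rm Q},\tau}=1-\frac{\mathbb E[\Psi_\tau(P_{Y|X})]}{\Psi_\tau(P_Y)},\quad S^X_{\rm Was}=\frac{\mathbb E[\mathcal W_2^2(P_{Y|X},P_Y)]}{2\,\mathrm{Var}(Y)}.$$

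Here $0<\tau<1$, $\Psi_\tau(\mu)=\min_z\int(y-z)(\tau-\mathbb 1_{y\le z})\,\mu(dy)$, and $\mathcal W_2$ is the quadratic Wasserstein distance.

**Corollary 3.3.** *Assume (A1). Let $g$ be real-valued and nondecreasing in $V_i$. Suppose that $F_i$ is continuous, and set $U=F_i(V_i)$ and $X=V_{-i}$.*

*(a) Suppose that $0<\mathbb P(Y>t)<1$. Let $V_i^+$ and $V_i^-$ be independent, distributed as $V_i$ given $Y>t$ and given $Y\le t$. Then*
$$1-S_t^X=2\,\mathbb P(V_i^+>V_i^-)-1.$$

*(b) If $F_Y$ is continuous, then $1-S^X_{\rm CvM}=12\,\mathrm{Cov}(F_Y(Y),U)$. This is Spearman's correlation between $V_i$ and $Y$.*

*(c) If $F_Y$ is continuous and $\mathbb E|Y|<\infty$, then*
$$1-S^X_{{\rm Q},\tau}=\frac{\mathrm{Cov}(Y,\mathbb 1_{U>\tau})}{\mathrm{Cov}(Y,\mathbb 1_{F_Y(Y)>\tau})}.$$

*(d) If $0<\mathrm{Var}(Y)<\infty$, then $1-S^X_{\rm Was}=\mathrm{Corr}(Y,F_Y^{-1}(U))$.*

Rank correlations have long served as rough importance measures for monotone models [26]. By (b), they are exact total indices and account for interactions of all orders. For continuous $Y$, the index $S^X_{\rm CvM}$ is the Azadkia–Chatterjee coefficient [1], which is usually estimated by nearest neighbors in dimension $p-1$.

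**Corollary 3.4.** *Assume the hypotheses of Corollary 3.3(a) for every $i$. Let $n_+$ and $n_-$ be the numbers of runs with $Y_j>t$ and with $Y_j\le t$. When both are positive, set*
$$\hat S_i=\frac1{n_+n_-}\sum_{j:\,Y_j>t}\ \sum_{j':\,Y_{j'}\le t}\mathrm{sign}(V_{i,j}-V_{i,j'}).$$
*Given $n_+$, the statistic $\hat S_i$ is unbiased for $1-S_t^{V_{-i}}$, and*
$$\mathbb P\Big(\max_{i\le p}\big|\hat S_i-(1-S_t^{V_{-i}})\big|>\epsilon\ \Big|\ n_+\Big)\le2p\,e^{-\min(n_+,n_-)\epsilon^2/2}.$$

## 4 Minimax rates

For polynomial indices, we can determine exactly how much is lost in the second case of the dichotomy.

**Theorem 4.1.** *Suppose that (A1)–(A3) hold, and let $\Psi$ be polynomial in the sense of (D3). Let $k$ be its degree if $d\le p-2$, and its width if $d=p-1$. Then, with $\gamma$ as in (2),*
$$c\,n^{-\min(1/2,\,\gamma(k,d))}\le\mathcal R_n\le C\,n^{-\min(1/2,\,\gamma(k,d))}.$$
*The rate $\sqrt n$ is attainable if and only if $d\le2$ or $k=1$. In the other cases, the lower bound holds even if the inputs are known to be uniform.*

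The proof is given in Appendix A.2.

**Examples 4.2.**

| Index | $\Psi(\mu)$ | Degree | Width |
|---|---|---|---|
| Sobol' | $(\int_0^1\bar F_\mu)^2$ | 2 | 2 |
| Sobol' for the event $\{Y>t\}$, $0\le t<1$ | $\bar F_\mu(t)^2$ | 2 | 1 |
| Cramér–von Mises, fixed weight $\nu$ on $[0,1)$ | $\int\bar F_\mu^2\,d\nu$ | 2 | 1 |
| Gaussian kernel [7] | $\iint e^{-(y-y')^2}\mu(dy)\mu(dy')$ | 2 | 2 |
| Moment of order $m$ [23] | $(\int_0^1\bar F_\mu)^m$ | $m$ | $m$ |

The difficulty need not increase with the order of the index. Take a failure event with $p=10$ inputs. The exponent is $1/2$ for $d\le2$ and $7/15$ for $d=3$. It decreases to $17/80$ for $d=8$, and returns to $1/2$ for $d=9$.

As $k$ grows, $\gamma(k,d)$ decreases to $1/d$. This yields a bound for nonpolynomial indices.

**Proposition 4.3.** *Let $3\le d\le p-2$, and let $\Psi$ be 1-Lipschitz. Suppose that, on the laws supported by some finite set, $\Psi$ is not a polynomial in the weights. Then for every $\epsilon>0$ there is $c_\epsilon>0$ such that $\mathcal R_n\ge c_\epsilon\, n^{-1/d-\epsilon}$.*

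This applies to $\Psi_\tau$, which equals $\min(\tau s,(1-\tau)(1-s))$ at the Bernoulli law with mean $s$.

## 5 Partition selection

The upper bound of Theorem 4.1 reduces to a regression problem. We observe i.i.d. copies of $(X,Z^1,\dots,Z^k)$, where $X\in\mathbb R^d$ has independent components of unknown laws. Each $Z^a$ lies in $[0,1]$, and each $m_a(x)=\mathbb E[Z^a|X=x]$ is nondecreasing. We want to estimate

$$I=\mathbb E[m_1(X)\cdots m_k(X)].$$

As in [8, 15], we multiply local averages computed from different observations. For $k=2$ and a single bandwidth $h$, the usual bounds give a bias of order $h$ and a degenerate term of order $n^{-1}h^{-d/2}$. This leads only to $n^{-2/(d+2)}$.

To do better, we first locate the variations of the $m_a$ with a thresholded dyadic partition, in the spirit of [3]. We then refine every cell by the same factor.

**Algorithm 1** ($k\ge2$; the data are $k+2$ independent blocks of $n$ observations).

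1. *Parameters.* If $d\le2$, set $J=0$ and $L=\lfloor\sqrt n\rfloor$. If $d\ge3$, set $J=\lfloor d^{-1}\log_2n\rfloor$ and $L=\lfloor n^{\gamma(k,d)-1/d}\rfloor$. Put $M=2^JL$ and $r=\lfloor n/M\rfloor$. Note that $M\le\sqrt n$.

2. *Marginals.* Take $rM-1$ observations from the first block. Cut each axis at the order statistics of ranks $r,2r,\dots,(M-1)r$. Identify the resulting cells with those of the regular grid of mesh $1/M$ on $[0,1]^d$. Every cube below is a union of such cells.

3. *Coarse partition.* From the second block, form disjoint sub-blocks of sizes $n_l=\lfloor n/(J-l+1)^2\rfloor$, for $0\le l<J$.
   - For a dyadic cube $Q$ of side $2^{-l}$, let $\hat m_Q$ be the average of $\bar Z=k^{-1}\sum_aZ^a$ over the points of sub-block $l$ in $Q$. It is $0$ if there are none.
   - Let $Q^\pm=Q\pm2^{-l}(1,\dots,1)$ and $\hat\Delta_Q=\hat m_{Q^+}-\hat m_{Q^-}$. Set $\hat m_{Q^+}=1$ if $Q^+$ is outside the unit cube, and $\hat m_{Q^-}=0$ if $Q^-$ is outside.
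   - Start from $[0,1]^d$. Split a cube of level $l<J$ into its $2^d$ children when $\hat\Delta_Q>2\lambda s_l$, where $\lambda^2=2^{d+1}$ and $s_l^2=2^{d+2+ld}/n_l$. Let $\mathcal Q$ be the final partition.

4. *Refinement.* Cut each cube of $\mathcal Q$ into $L^d$ equal cubes. Call the result $\mathcal Q'$.

5. *Estimation.* Assign one of the remaining blocks to each $a\le k$. Return the projection on $[0,1]$ of
$$\hat I=\sum_{R\in\mathcal Q'}|R|\prod_{a=1}^k\hat\mu_{a,R},\qquad\hat\mu_{a,R}=\frac1{n|R|}\sum_{j\in\text{block }a}Z_j^a\,\mathbb 1_{X_j\in R}.$$

For $k=1$, we use the empirical mean of $Z^1$.

**Proposition 5.1.** *In the regression problem above, this estimator has mean absolute error at most $C\,n^{-\min(1/2,\gamma(k,d))}$, where $C$ depends only on $k$ and $d$.*

## A Proof of the results

The lower bounds rest on one notion. Put $q=p-d$.

**Definition A.1.** A *$k$-switch* is a family of nondecreasing Borel functions from $[0,1]^q$ to $[0,1]$ of the form
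$$\varphi_\eta=\varphi_0+\sum_{a=1}^k\eta_ab_a,\qquad\eta\in\{0,1\}^k,$$
where $b_a\ge0$ and the sets $\{b_a>0\}$ are disjoint. Let $\Lambda(\eta)$ be the value of $\Psi$ at the law of $\varphi_\eta$ under Lebesgue measure. The switch is *active* if
$$\kappa:=\sum_{\eta}(-1)^{k-\eta_1-\dots-\eta_k}\Lambda(\eta)\ne0.$$

A switch for $q=2$ is also a switch for every $q\ge2$, with the same $\kappa$.

**Proposition A.2.** *Let $\Psi$ be bounded and Borel, with an active $k$-switch for some $k\ge2$. The following bounds hold even if the inputs are known to be uniform.*

*(i) If $d\ge3$, then $\mathcal R_n\ge c\,n^{-\gamma(k,d)}$.*

*(ii) If $k=2$, then $\mathcal R_n\ge|\kappa|/416$ for $n\le2^{\sqrt d/2}$, provided that $d$ exceeds a threshold depending only on $\|\Psi\|_\infty/|\kappa|$.*

This is proved in Appendix A.3.

### A.1 Proof of Theorem 3.1

*Proof of (5).* Regard $\Psi$ as a functional of nondecreasing functions $\varphi:[0,1]\to[0,1]$, through their laws. It is modular for pointwise maximum and minimum, and 1-Lipschitz in $L^1$. Also $G(u,y)=\Psi(y\mathbb 1_{(u,1]})$.

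Let $u<u'$ and $y<y'$. Modularity gives
$$\Psi\big(y\mathbb 1_{(u,1]}\vee y'\mathbb 1_{(u',1]}\big)=G(u,y)+G(u',y')-G(u',y).$$
The function on the left is at $L^1$ distance $(u'-u)(y'-y)$ from $y'\mathbb 1_{(u,1]}$. Hence
$$|G(u,y')-G(u,y)-G(u',y')+G(u',y)|\le(u'-u)(y'-y).$$
The rectangle increments of $G$ therefore define a linear form of norm at most 1 on $L^1([0,1]^2)$. Since $G(1,y)=G(u,0)=\Psi(\delta_0)$, there is a Borel function $\omega$ with $|\omega|\le1$ and
$$G(u,y)=\Psi(\delta_0)+\int_u^1\!\!\int_0^y\omega(v,t)\,dt\,dv.$$

Set $\ell(u,y)=\Psi(\delta_0)+\int_0^y\omega(u,t)\,dt$. Both sides of (5) are modular and continuous in $L^1$. They agree on the functions $y\mathbb 1_{(u,1]}$, a family closed under minimum. By inclusion–exclusion, they agree on finite maxima of such functions. These maxima are dense among nondecreasing functions, which proves (5). ∎

*Proof of (6).* Take $W$ uniform. Then $g(x,\cdot)$ is almost everywhere the quantile function of $P_{Y|X=x}$. By (5),
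$$\theta=\int_0^1\mathbb E[\ell(u,g(X,u))]\,du.$$

Let $W_{(j)}$ be the order statistics and $X_{[j]}$ the corresponding values of $X$. The $X_{[j]}$ are i.i.d. copies of $X$, independent of the $W_{(j)}$. Put $K_j=((j-1)/n,j/n]$. We compare (4) with an unobservable statistic:
$$T_n=\sum_j\int_{K_j}\ell\big(u,g(X_{[j]},W_{(j)})\big)\,du,\qquad T_n^*=\sum_j\int_{K_j}\ell\big(u,g(X_{[j]},u)\big)\,du.$$

The variable $T_n^*$ has mean $\theta$. Its $n$ terms are independent, and each lies in an interval of length $1/n$. Thus $\mathbb E|T_n^*-\theta|\le1/(2\sqrt n)$. By Hoeffding's inequality [17], $\mathbb P(|T_n^*-\theta|>\epsilon)\le2e^{-2n\epsilon^2}$.

Next,
$$|T_n-T_n^*|\le D:=\sum_j\int_{K_j}\big|g(X_{[j]},W_{(j)})-g(X_{[j]},u)\big|\,du.$$
Given the $W_j$, the terms of $D$ are independent and lie in $[0,1/n]$. So $D$ exceeds its conditional mean $\bar D$ by more than $\epsilon$ with probability at most $e^{-2n\epsilon^2}$.

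By monotonicity, the difference inside the absolute value has a sign that does not depend on $X_{[j]}$. With $\bar g(u)=\mathbb E[g(X,u)]$, this gives
$$\bar D=\sum_j\int_{K_j}|\bar g(W_{(j)})-\bar g(u)|\,du.$$
Since $\bar g$ is nondecreasing, $\bar D$ is the $\mathcal W_1$ distance between the law of $\bar g(W)$ and its empirical version. It is therefore the $L^1([0,1])$ distance between their distribution functions. Hence $\mathbb E\bar D\le1/(2\sqrt n)$. The Dvoretzky–Kiefer–Wolfowitz inequality [20] gives $\mathbb P(\bar D>\epsilon)\le2e^{-2n\epsilon^2}$. Adding these bounds proves (6). ∎

For Part II we need to construct switches when $q\ge2$.

**Lemma A.3.** *Let $\Psi$ be continuous, with no active $k$-switch for $q=2$. Then, on the laws supported by any given finite set, $\Psi$ is a polynomial of degree less than $k$ in the weights.*

*Proof.* Let the set be $y_0<\dots<y_m$. Parametrize a law by $s_i=\mu([y_i,1])$ for $1\le i\le m$, and write $\psi(s)=\Psi(\mu)$. Fix $s$ in the open simplex $1>s_1>\dots>s_m>0$. Choose $E_i=\{w\in[0,1]^2:w_1+w_2>c_i\}$ with area $s_i$, and put
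$$\varphi_0=y_0+\sum_i(y_i-y_{i-1})\mathbb 1_{E_i}.$$

Take indices $i_1,\dots,i_k$, not necessarily distinct. Let $B_a=\{w\ge z_a\}\setminus E_{i_a}$, where $z_a$ lies slightly below the line bounding $E_{i_a}$. For all small $\epsilon$, locally uniformly in $s$, we can make the $B_a$ disjoint triangles of area $\epsilon$ that meet none of the other lines.

The functions $b_a=(y_{i_a}-y_{i_a-1})\mathbb 1_{B_a}$ then define a switch. Setting $\eta_a=1$ increases $s_{i_a}$ by $\epsilon$. So $\kappa$ is the mixed difference of $\psi$ with step $\epsilon$ in the directions $i_1,\dots,i_k$.

All these differences vanish. Dividing by $\epsilon^k$ and letting $\epsilon\to0$ shows that all distributional derivatives of $\psi$ of order $k$ vanish. Thus $\psi$ is a polynomial of degree less than $k$ on the open simplex, and by continuity on its closure. ∎

*Proof of Part II.* Let $d=p-1$, and suppose that modularity fails at $\mu,\nu$. Then
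$$\varphi_0=\min(F_\mu^{-1},F_\nu^{-1}),\qquad b_1=(F_\mu^{-1}-F_\nu^{-1})_+,\qquad b_2=(F_\nu^{-1}-F_\mu^{-1})_+$$
is an active 2-switch.

Let $d\le p-2$. If there were no active 2-switch for $q=2$, Lemma A.3 would make $\Psi$ affine on finitely supported laws. By continuity, $\Psi$ would be affine on all laws.

In both cases there is an active 2-switch that does not depend on $d$. Proposition A.2 concludes the proof. ∎

### A.2 Proof of the remaining results

*Proof of Corollary 3.3.* Write $F_x^{-1}$ and $\bar F_x$ for the quantile and survival functions of $P_{Y|X=x}$. Almost surely, $Y$ equals $F_x^{-1}(U)$ evaluated at $x=X$. Also $U$ is uniform and independent of $X$. Since $s(1-s)=\int_{1-s}^1(2u-1)\,du$, taking $s=\bar F_x(t)$ gives
$$\mathbb E[\mathrm{Var}(\mathbb 1_{Y>t}|X)]=\mathbb E[\mathbb 1_{Y>t}(2U-1)]. \tag{7}$$

(a) Let $(V_i',Y')$ be an independent copy of $(V_i,Y)$. The right side of (7) equals $\mathbb E[\mathbb 1_{Y>t}\,\mathrm{sign}(V_i-V_i')]$. The event $\{Y'>t\}$ contributes zero, by antisymmetry. What remains is $\mathbb P(Y>t)\,\mathbb P(Y\le t)\,\mathbb E[\mathrm{sign}(V_i^+-V_i^-)]$. Divide by $\mathrm{Var}(\mathbb 1_{Y>t})$.

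(b) Integrate (7) against $dF_Y(t)$, and use $\int F_Y(1-F_Y)\,dF_Y=1/6$.

(c) The minimum defining $\Psi_\tau$ is attained at $z=F_\mu^{-1}(\tau)$. Hence $\Psi_\tau(\mu)=\int_0^1F_\mu^{-1}(u)(\tau-\mathbb 1_{u\le\tau})\,du$. Apply this to $P_{Y|X}$ and to $P_Y$.

(d) The quantile coupling is optimal on the real line. Therefore
$$\mathbb E[\mathcal W_2^2(P_{Y|X},P_Y)]=\mathbb E[(Y-F_Y^{-1}(U))^2]=2\,\mathrm{Var}(Y)-2\,\mathrm{Cov}(Y,F_Y^{-1}(U)).\qquad∎$$

*Proof of Corollary 3.4.* Given the indicators $\mathbb 1_{Y_j>t}$, the two groups of runs provide independent samples of $V_i^+$ and $V_i^-$. So $\hat S_i$ is a two-sample U-statistic with kernel in $[-1,1]$, and Corollary 3.3(a) gives its mean. Apply Hoeffding's inequality for such statistics [17, Section 5b] and a union bound. ∎

*Proof of Proposition 4.3.* By Lemma A.3, there is an active $k$-switch for every $k$. Apply Proposition A.2(i) with $k$ large. ∎

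*Proof of Proposition 5.1.* We may assume that $k\ge2$, that $n$ is large and that $X$ is uniform on $[0,1]^d$.

**(1) The marginals.** On each axis, apply the increasing piecewise affine map that sends the cut points to $1/M,2/M,\dots$. We keep the names $X$ and $m_a$ in the new coordinates. The $m_a$ remain nondecreasing.

Given the first block, $X$ has density $f(x)=\prod_if_i(x_i)$, and $I=\int f\prod_am_a$. Each value of $f_i$ is $M$ times a $\mathrm{Beta}(r,r(M-1))$ variable. It has mean 1 and variance at most $1/r\le Cn^{-1/2}$.

Let $\Omega$ be the event that $1/2\le f_i\le2$ for all $i$. Chernoff's bound for binomial variables gives $\mathbb P(\Omega^c)\le2dMe^{-cr}\le Cn^{-1/2}$. Off $\Omega$, the error is at most 1. On $\Omega$, we have $\|f-1\|_2^2\le C\sum_i\|f_i-1\|_2^2$.

Let $D_i=\sup_s|\int_0^s(f_i-1)|$. This is the largest distance between a cut point and its nominal position. It is at most the Kolmogorov statistic of $rM-1$ uniform points plus $1/(rM-1)$. Therefore
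$$\mathbb E\big[\mathbb 1_\Omega\|f-1\|_2^2\big]+\sum_i\mathbb E[D_i]\le Cn^{-1/2}. \tag{8}$$
For a nondecreasing $\Phi:[0,1]^d\to[0,1]$, replace the $f_i$ by 1 one at a time and integrate over level sets. This gives
$$\Big|\int\Phi\,(f-1)\Big|\le\sum_iD_i. \tag{9}$$

In the next three steps, we condition on the first block and work on $\Omega$.

**(2) The coarse partition.** Let $\bar m=k^{-1}\sum_am_a$. For a cube $Q$, let $\mathrm{osc}(Q)$ be the difference between the values of $\bar m$ at its top and bottom corners. For $d\ge3$, we claim that
$$\mathbb E[\#\mathcal Q]\le Cn^{1-1/d},\qquad\mathbb E\sum_{Q\in\mathcal Q}|Q|\,\mathrm{osc}(Q)^2\le Cn^{-1/d}. \tag{10}$$

Let $\Delta_Q=\mathbb E[\bar Z|X\in Q^+]-\mathbb E[\bar Z|X\in Q^-]$, with the boundary conventions of the algorithm. Monotonicity gives $\mathrm{osc}(Q)\le\Delta_Q\le1$. The cubes of level $l$ form at most $d\,2^{l(d-1)}$ diagonal chains. Along each chain, the $\Delta_Q$ telescope to at most 2. Hence
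$$\sum_{Q\text{ of level }l}\Delta_Q\le2d\,2^{l(d-1)}. \tag{11}$$

If $B$ points of sub-block $l$ fall in $Q$, the mean squared error of $\hat m_Q$ is at most $\mathbb E[1/(B+1)]\le2^d/(n_l|Q|)$. So $\mathbb E(\hat\Delta_Q-\Delta_Q)^2\le s_l^2$. Whether a cube of level $l$ is visited depends only on earlier sub-blocks, and is independent of $\hat\Delta_Q$.

Let $v_l$ be the expected number of visited cubes of level $l$. Put $n_J=n$ and $u_l=\sqrt{n_l}\,2^{l(d/2-1)}$. By (11), at most $Cu_l$ cubes of level $l$ have $\Delta_Q>\lambda s_l$. By Chebyshev's inequality, any other visited cube is split with probability at most $\lambda^{-2}=2^{-d-1}$. Thus
$$v_{l+1}\le v_l/2+Cu_l.$$
Since $v_0=1$ and $u_l$ is nondecreasing, $v_l\le Cu_l$. As $d\ge3$, we get $\sum_lv_l\le C\sqrt n\,2^{J(d/2-1)}\le Cn^{1-1/d}$. This is the first claim.

If $\Delta_Q>4\lambda s_l$, a visited cube of level $l<J$ is left unsplit with probability at most $4s_l^2/\Delta_Q^2$. In all cases, therefore,
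$$|Q|\,\Delta_Q^2\ \mathbb P(\hat\Delta_Q\le2\lambda s_l)\le C|Q|s_l^2\le C/n_l.$$
The levels $l<J$ contribute to the second sum in (10) at most
$$C\sum_{l<J}\frac{v_l}{n_l}\le Cn^{-1/2}\sum_{l<J}(J-l+1)\,2^{l(d/2-1)}\le Cn^{-1/d}.$$
By (11), level $J$ contributes at most $2d\,2^{-J}\le Cn^{-1/d}$. This proves (10).

**(3) The bias.** Condition also on $\mathcal Q$. Telescoping along diagonal chains inside $Q\in\mathcal Q$ gives $\sum_{R\subset Q}\mathrm{osc}(R)\le dL^{d-1}\mathrm{osc}(Q)$. Since $\mathrm{osc}(R)\le\mathrm{osc}(Q)$,
$$\sum_{R\subset Q}|R|\,\mathrm{osc}(R)^2\le\frac dL\,|Q|\,\mathrm{osc}(Q)^2. \tag{12}$$

The mean of $\hat\mu_{a,R}$ is $\mu_{a,R}=|R|^{-1}\int_Rm_af$, which is at most $2^d$. Expand $\prod_a(m_af)$ around $(\mu_{a,R})_a$. The linear terms integrate to zero on $R$, so
$$\Big|\int_R\prod_a(m_af)-|R|\prod_a\mu_{a,R}\Big|\le C\sum_a\int_R(m_af-\mu_{a,R})^2\le C\int_R(f-1)^2+C|R|\,\mathrm{osc}(R)^2.$$
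For the last inequality, replace $\mu_{a,R}$ by a value of $m_a$ on $R$. This can only increase the integral, and $m_a$ varies by at most $k\,\mathrm{osc}(R)$ on $R$.

Finally, $|f^k-f-(k-1)(f-1)|\le C(f-1)^2$. Using (9) with $\Phi=\prod_am_a$, and then (12), we obtain
$$|\mathbb E\hat I-I|\le C\Big(\|f-1\|_2^2+\sum_iD_i+\frac1L\sum_{Q\in\mathcal Q}|Q|\,\mathrm{osc}(Q)^2\Big). \tag{13}$$

**(4) The variance.** For $R\ne R'$, we have $\mathbb E[\hat\mu_{a,R}\hat\mu_{a,R'}]=(1-1/n)\mu_{a,R}\mu_{a,R'}$. The blocks are independent and the means are nonnegative, so distinct terms of $\hat I$ have nonpositive covariance. Also $\mathrm{Var}(\hat\mu_{a,R})\le2^d/(n|R|)$. Hence
$$\mathrm{Var}(\hat I)\le C\sum_{R\in\mathcal Q'}|R|^2\sum_{j=1}^k(n|R|)^{-j}.$$

If $d\le2$, then $n|R|\ge1$ and the variance is at most $C/n$. With (8) and (13), the error is at most $Cn^{-1/2}$.

Let $d\ge3$. The terms with $j=1$ sum to $1/n$. For $j\ge2$, a cube $Q\in\mathcal Q$ contributes
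$$n^{-2}L^{d(j-1)}(n|Q|)^{2-j}\le n^{-2}L^{d(k-1)},$$
because $n|Q|\ge1$. By (8), (10) and (13), the mean error is at most
$$C\Big(n^{-1/2}+\frac{n^{-1/d}}L+\frac{(n^{1-1/d}L^{d(k-1)})^{1/2}}n\Big).$$
Our choice of $L$ satisfies $L^{(k-1)d+2}\le n^{1-1/d}$. So the third term is at most the second, which is of order $n^{-\gamma(k,d)}$. ∎

*Proof of Theorem 4.1: upper bound.* Suppose first that $d\le p-2$. The function $x\mapsto\bar F_x(t)=\mathbb E[\mathbb 1_{Y>t}|X=x]$ is nondecreasing. Each monomial in (3) is thus a product of at most $k$ monotone regression functions. Proposition 5.1 estimates its expectation at the stated rate, uniformly in $t$, since $\gamma$ is nonincreasing in its first argument. The estimator is a step function of $t$. Integrate it against $\pi_e$ and sum over $e$.

Suppose now that $d=p-1$, with $W$ uniform. The set $\{u:g(x,u)>t\}$ is an upper interval of length $\bar F_x(t)$. So for every integer $m\ge1$,
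$$\bar F_x(t)^m=m\,\mathbb E\big[(1-W)^{m-1}\mathbb 1_{Y>t}\,\big|\,X=x\big]. \tag{14}$$
A whole power therefore counts as a single regression function.

Let $\hat F$ be the empirical distribution function of $W$ on one half of the sample. On the other half, use
$$Z^a=(1-\hat F(W))^{e_a-1}\mathbb 1_{Y>t_a}.$$
These responses depend on $W$ only through ranks. Given $\hat F$, their regression functions $m_a$ are nondecreasing. By (14),
$$\sup_x|e_am_a(x)-\bar F_x(t_a)^{e_a}|\le e_a^2\sup_u|\hat F(u)-u|,$$
and the right side has mean at most $Cn^{-1/2}$. The number of factors is now at most the width. Conclude as before. ∎

*Proof of Theorem 4.1: lower bound.* We construct an active $k$-switch in each case.

**The case $d\le p-2$.** The terms of degree $k$ in (3) can be written as $\int\prod_{a\le k}\bar F_\mu(t_a)\,\pi(dt)$, with $\pi$ symmetric on $[0,1)^k$. To obtain $\pi$, repeat each threshold according to its exponent and symmetrize. Different tuples $e$ give measures carried by disjoint sets, and sorting recovers $\pi_e$. Hence $\pi\ne0$, and there are $y_1,\dots,y_k\in(0,1]$ with $\pi(\prod_a[0,y_a))\ne0$.

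Cut $[0,1]^2$ into a $k\times k$ grid, with antidiagonal squares $B_1,\dots,B_k$. Let $\varphi_0$ be the indicator of the squares above the antidiagonal, and let $b_a=y_a\mathbb 1_{B_a}$. This is a switch. On $[0,1)$, the survival function of $\varphi_\eta$ is a constant plus $k^{-2}\sum_a\eta_a\mathbb 1_{t<y_a}$. Terms of degree less than $k$ do not contribute to $\kappa$. Thus
$$\kappa=k!\,k^{-2k}\,\pi\Big(\prod_a[0,y_a)\Big)\ne0.$$

**The case $d=p-1$.** Choose $e^*\in\mathcal E$ of length $k$. Since $\pi_{e^*}\ne0$, there are intervals $I_1<\dots<I_k$, closed on the left and open on the right, whose product $B$ satisfies $\pi_{e^*}(B)\ne0$. Consider the nonzero polynomial
$$P(s)=\sum_{e\text{ of length }k}\pi_e(B)\,s_1^{e_1}\cdots s_k^{e_k}.$$
Each of its monomials contains every variable. So $\partial_1\cdots\partial_kP$ is nonzero at some point with $1>s_1>\dots>s_k>0$.

For small $\epsilon$, define a survival function $\bar F_\eta$ on $[0,1)$ as follows. It equals 1 before $I_1$, $s_a+\epsilon\eta_a$ on $I_a$, and $s_a$ on the gap after $I_a$. The functions
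$$\varphi_\eta(u)=\int_0^1\mathbb 1_{\bar F_\eta(t)>1-u}\,dt$$
have these survival functions. They form a switch, with $b_a(u)=|I_a|\,\mathbb 1_{s_a\le1-u<s_a+\epsilon}$.

A monomial of (3) contributes to $\kappa$ only if it has a threshold in every $I_a$. Since $k$ is the width, this forces length $k$ and $t\in B$. So $\kappa$ is the mixed difference of $P$ at $s$ with step $\epsilon$, which is nonzero for small $\epsilon$.

**Conclusion.** We have $\gamma(k,d)<1/2$ exactly when $k\ge2$ and $d\ge3$. In that case, Proposition A.2(i) gives the result.

In the other cases, the active switch shows that $\Psi$ is not constant. Choose $\mu$ with $\Psi(\mu)\ne\Psi(\delta_0)$. Let $V_1$ be Bernoulli with mean $\alpha$, let $V_p$ be uniform, and set $Y=V_1F_\mu^{-1}(V_p)$. Then $\theta=\alpha\Psi(\mu)+(1-\alpha)\Psi(\delta_0)$. Estimating $\theta$ amounts to estimating a Bernoulli mean, so $\mathcal R_n\ge cn^{-1/2}$. ∎

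### A.3 Construction of least favorable models

We prove Proposition A.2. Call $A\subset[0,1]^d$ an *upper set* if $\mathbb 1_A$ is nondecreasing. Given upper sets $A_1,\dots,A_k$, put
$$\eta(x)=(\mathbb 1_{A_a}(x))_{a\le k},\qquad g(x,w)=\varphi_{\eta(x)}(w).$$
This model satisfies (A2) and (A3). With uniform inputs, $\theta=\int\Lambda(\eta(x))\,dx$.

Enlarge the sets $\{b_a>0\}$ to a partition of $[0,1]^q$. An observation has *type* $a$ if its $W$ lies in the $a$-th part. Its *label* is then $\mathbb 1_{A_a}(X)$. The output is a known function of $W$ and the label. We may thus assume that the labels are observed.

Let $\sigma^+$ and $\sigma^-$ be the uniform laws on the vectors $\eta\in\{0,1\}^k$ with an even and an odd number of zeros. Under both laws, any $k-1$ coordinates are independent fair bits. Moreover,
$$\mathbb E_{\sigma^+}[\Lambda]-\mathbb E_{\sigma^-}[\Lambda]=2^{1-k}\kappa. \tag{15}$$

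We use the method of two fuzzy hypotheses [31] in the following form.

**Lemma A.4.** *Suppose that, under two priors, the means of $\theta$ differ by $\Delta>0$ and its variances are at most $\Delta^2/128$. Suppose also that the two laws of the data are within total variation distance $1/4$. Then $\mathcal R_n\ge\Delta/16$.*

*Proof.* Test between the priors by choosing the mean closer to $\hat\theta$. The two error probabilities sum to at least $3/4$. Under each prior, $\theta$ is within $\Delta/4$ of its mean with probability at least $7/8$. So under one of them, $\mathbb P(|\hat\theta-\theta|\ge\Delta/4)\ge1/4$. ∎

**A local construction.** Write $x=(z,x_d)$ with $z\in[0,1]^{d-1}$, and call $t(x)=x_1+\dots+x_d$ the *height* of $x$. If $H_a$ is 1-Lipschitz in each coordinate, then $A_a=\{t(x)>H_a(z)\}$ is an upper set.

Let $h=1/L$ for an integer $L$. Cut $[0,1]^{d-1}$ into cubes of side $h$, called *columns*. Let $\beta(z)=\min_i\mathrm{dist}(z_i,h\mathbb Z)$. Then $\beta\le h/2$, $\int\beta=h/(2d)$, and $\beta$ vanishes on the boundaries of the columns. We define three priors on $(H_1,\dots,H_k)$.

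- *The signals $\Pi_+$ and $\Pi_-$.* Draw $T$ uniformly on $[-1,d+1]$. Draw $\eta^c$ from $\sigma^\pm$, independently for each column $c$. On column $c$, set $H_a(z)=T-(2\eta_a^c-1)\beta(z)$.
- *The mask $\Pi_0$.* Set $H_a(z)=T_a+S_az_1$, with all coefficients independent. Each $T_a$ is uniform on $[-1,d+1]$. Each $S_a$ is 0 with probability $1/2$, and uniform on $[-1,1]$ otherwise.

We compare the mixtures $\frac12(\Pi_0+\Pi_+)$ and $\frac12(\Pi_0+\Pi_-)$.

Under a signal, $\eta(x)=\eta^c$ when $|t(x)-T|<\beta(z)$. When $|t(x)-T|>\beta(z)$, the vector $\eta(x)$ depends only on $T$. By (15), the means of $\int\Lambda(\eta(x))\,dx$ under the two mixtures differ by
$$\frac12\cdot2^{1-k}\kappa\int\frac{2\beta(z)}{d+2}\,dz=\frac{2^{-k}\kappa\,h}{d(d+2)}. \tag{16}$$

To tell the signals apart, $k$ observations must lie very close together, which has probability of order $h^{(k-1)d}$. The thin layer around $T$ must also pass through them, which has probability of order $h$. The mask ensures that this last factor enters the Hellinger distance squared.

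**Lemma A.5.** *Take $m$ independent uniform points in $[0,1]^d$, with any fixed types. Given the points, let $p_+$ and $p_-$ be the laws of their labels under the two mixtures. Then*
$$\mathbb E\sum_{y\in\{0,1\}^m}\Big(\sqrt{p_+(y)}-\sqrt{p_-(y)}\Big)^2\le C\,m^{4k}\,h^{(k-1)d+2}.$$

*Proof.* Let $q_0,q_+,q_-$ be the label laws under $\Pi_0,\Pi_+,\Pi_-$, so that $p_\pm=(q_0+q_\pm)/2$. Write $t_i$ for the height of point $i$, and $z_{i,1}$ for its first coordinate.

**(1) Reduction to clusters.** A *cluster* is a tuple $\mathbf j=(j_1,\dots,j_k)$ of points in one column, where $j_a$ has type $a$ and the heights are pairwise within $h$. Let $E_{\mathbf j}$ be the event that $|T-t_{j_a}|\le h/2$ for all $a$.

Fix a value of $T$ for which no $E_{\mathbf j}$ occurs. In each column, the labels then depend on at most $k-1$ coordinates of $\eta^c$. Their conditional law is therefore the same under both signals. It follows that
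$$|q_+(y)-q_-(y)|\le\sum_{\mathbf j}r_{\mathbf j}(y),\qquad r_{\mathbf j}(y)=\Pi_+(\text{labels}=y,\,E_{\mathbf j})+\Pi_-(\text{labels}=y,\,E_{\mathbf j}).$$
We record three bounds:
$$\sum_yr_{\mathbf j}(y)\le h,\qquad r_{\mathbf j}\le2(p_++p_-),\qquad q_0\le p_++p_-. \tag{17}$$
There are at most $m^k$ clusters. By Cauchy–Schwarz,
$$\sum_y(\sqrt{p_+}-\sqrt{p_-})^2\le\sum_y\frac{(p_+-p_-)^2}{p_++p_-}\le m^k\sum_{\mathbf j}D_{\mathbf j},\qquad D_{\mathbf j}=\sum_y\frac{r_{\mathbf j}(y)^2}{p_+(y)+p_-(y)}.$$

A given tuple is a cluster with probability at most $(2h^d)^{k-1}$. It therefore suffices to prove, conditionally on the points of a cluster $\mathbf j$, that
$$\mathbb E[D_{\mathbf j}]\le Cm^{2k}h^2. \tag{18}$$

**(2) The other points.** They remain independent and uniform. For a point $i$ of type $a$ outside the cluster, put
$$e_i=\min(1,|t_i-t_{j_a}|),\qquad\xi_i=|z_{i,1}-z_{j_a,1}|.$$

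With probability at most $2mh$, some such point has $|t_i-t_{j_a}|\le h$. In that case we use $D_{\mathbf j}\le2h$, which follows from (17). This contributes at most $4mh^2$ to (18).

Otherwise, on $E_{\mathbf j}$, every such point has label $\mathbb 1_{t_i>t_{j_a}}$. Let $\mathcal Y$ be the set of the $2^k$ label vectors with these values outside the cluster. By (17),
$$D_{\mathbf j}\le h^2\max_{y\in\mathcal Y}\frac1{q_0(y)}. \tag{19}$$

**(3) The mask charges $\mathcal Y$.** Fix $y\in\mathcal Y$. By independence, $q_0(y)=\prod_aq_{0,a}(y)$, where $q_{0,a}(y)$ is the probability that $H_a$ gives the required labels to the points of type $a$.

Among the points of type $a$ outside the cluster, let $\epsilon_1\le\epsilon_2$ be the two smallest values of $e_i$. Let $i_1$ attain $\epsilon_1$, and put $\xi=\xi_{i_1}$. Any of these numbers that is undefined is set to 1. Write
$$H_a(z)=t_{j_a}+\alpha+S_a(z_1-z_{j_a,1}).$$
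The label of $j_a$ prescribes the sign of $\alpha$. With that sign, all labels of type $a$ are correct in each of the following two cases.

- We have $S_a=0$ and $|\alpha|<\epsilon_1$.
- We have $\epsilon_2/4\le|S_a|\le\epsilon_2/2$ and $|\alpha|<\epsilon_2\xi/4$, and $S_a(z_{i_1,1}-z_{j_a,1})$ has the sign opposite to $t_{i_1}-t_{j_a}$. The tilt then moves the boundary away from $i_1$ by more than $|\alpha|$. Every other point has $e_i\ge\epsilon_2>|\alpha|+|S_a|$.

In both cases, the corresponding $T_a$ lies in $[-1,d+1]$. Hence
$$q_{0,a}(y)\ge c\max(\epsilon_1,\epsilon_2^2\xi)\ge c\,\epsilon_1^{2/3}\epsilon_2^{2/3}\xi^{1/3}.$$
Consequently, for every $y\in\mathcal Y$,
$$\frac1{q_{0,a}(y)}\le C\Big(1+\sum_ie_i^{-2/3}\xi_i^{-1/3}+\sum_{i\ne i'}e_i^{-2/3}\xi_i^{-1/3}e_{i'}^{-2/3}\Big),$$
where the sums run over the points of type $a$ outside the cluster.

Given $z_i$, the height $t_i$ is uniform on an interval of length 1. So each term has bounded expectation, and the right side has mean at most $Cm^2$. These right sides are independent for different types. With (19), this proves (18). ∎

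*Proof of Proposition A.2(i).* Let $K=\lceil n^{1/d}\rceil$. Cut $[0,1]^d$ into cubes indexed by $\{0,\dots,K-1\}^d$. Choose $s$ to maximize the number $N$ of cubes whose indices sum to $s$. Then $K^{d-1}/d\le N\le K^{d-1}$.

Let each $A_a$ contain the cubes with index sum above $s$, and avoid those with index sum below $s$. In each of the $N$ remaining cubes, place an independent rescaled copy of the local construction, drawn from $\frac12(\Pi_0+\Pi_\pm)$. Points in two different such cubes are incomparable, so the $A_a$ are upper sets. This defines two priors on $g$.

The inputs have the same law under both priors. Given the inputs, the labels in different cubes are independent. The squared Hellinger distance is subadditive over independent components. The number of points in a cube is binomial with mean at most 1, so its moments are bounded. By Lemma A.5, the squared Hellinger distance between the two laws of the data is at most
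$$CN\,L^{-(k-1)d-2}.$$
Take $L=\lceil(C_0N)^{1/((k-1)d+2)}\rceil$ with $C_0$ large. The total variation distance is then at most $1/4$.

By (16), the means of $\theta$ differ by $\Delta=cNK^{-d}/L$, which is of order $n^{-\gamma(k,d)}$. The variances are at most $\|\Psi\|_\infty^2NK^{-2d}$. This is $o(\Delta^2)$, because $L^2=o(N)$. Lemma A.4 gives the bound for large $n$. It extends to all $n$ since $\mathcal R_n$ is nonincreasing. ∎

*Proof of Proposition A.2(ii).* Let $s=\lfloor\sqrt d\rfloor\ge3$ and $N=2^{s-3}$. Following [28], draw independent uniform subsets $J_1,\dots,J_N$ of $\{1,\dots,d\}$, each of size $s$. Put
$$O_l=\{x:x_i>1/2\text{ for all }i\in J_l\},\qquad C_l=O_l\setminus\bigcup_{l'\ne l}O_{l'}.$$
We have $|O_l|=2^{-s}$ and $|O_l\cap O_{l'}|=4^{-s}2^{|J_l\cap J_{l'}|}$. For $l\ne l'$,
$$\mathbb E\big[2^{|J_l\cap J_{l'}|}\,\big|\,J_l\big]=\sum_{I\subset J_l}\mathbb P(I\subset J_{l'})\le(1+s/d)^s\le e.$$
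So $\mathbb E\sum_l|C_l|\ge1/8-e/64\ge1/13$. Fix subsets for which $\sum_l|C_l|\ge1/13$.

Draw $\eta^1,\dots,\eta^N$ independently from $\sigma^\pm$. Let $A_a$ consist of the points lying in at least two of the $O_l$, together with the sets $C_l$ for which $\eta_a^l=1$. A point above a point of $C_l$ lies in $O_l$, hence in $C_l$ or in two of the $O_{l'}$. So $A_a$ is an upper set.

By (15), the means of $\theta$ differ by at least $|\kappa|/26$. We have $\sum_l|C_l|^2\le2^{-s}/8$, so the variances are at most $\|\Psi\|_\infty^2\,2^{-s}$.

The labels have the same conditional law under both priors unless two observations fall in the same $C_l$. For $n\le2^{\sqrt d/2}$, this has probability at most $n^2\,2^{-s}/16\le1/8$. Lemma A.4 applies for large $d$. ∎

These proofs use the monotonicity of $\varphi_\eta$ only to ensure (A3). Take $\varphi_\eta=\eta_1\mathbb 1_{[0,1/2]}+\eta_2\mathbb 1_{(1/2,1]}$, and let $\Psi$ be the squared mean. The output is then binary, each section $g(x,\cdot)$ is monotone in one direction or the other, and $\kappa=1/2$. This proves Remark 3.2.3.
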